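\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Relative Entropy from Finitely Many $\chi^2$-Divergences: Exact Asymptotic Error of Deterministic Adaptive Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relative entropy from $P$ to $(1-\lambda)P+\lambda Q$ is an integral of chi-squared divergences along the segment joining $P$ and $Q$. This paper determines how much of that segment is needed. For fixed $\lambda\in(0,1)$, the least worst-case relative error obtainable from $n$ of these divergences is asymptotic to $\frac{16\pi}{1-\lambda}\,\ee^{-2\pi\sqrt n}$. For $\lambda=1$, with $\chi^2(P\|Q)$ finite and taken as the unit of error, the answer is $4\pi\,\ee^{-\pi\sqrt{2n}}$. Fixed sums with positive weights attain these values. No deterministic procedure does asymptotically better, even if it chooses the mixtures adaptively and combines the answers nonlinearly. A set of mixing weights $s$ determines the relative entropy exactly, for all pairs, if and only if $\sum\sqrt{s(1-s)}$ diverges. An extension to $\alpha$-divergences of orders in $(0,2)$ confirms a rate conjectured by Faust and Fawzi.
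\end{abstract}

\section{Introduction}
\label{sec:intro}

The chi-squared divergence is quadratic, so it can often be computed or bounded by linear methods that do not apply to the relative entropy. An integral identity transfers such results from one divergence to the other. For probability measures $P,Q$ and $R_s:=(1-s)P+sQ$, Theorem~1 of Nishiyama and Sason \cite{NS} states that, in nats,
\begin{align}\label{eq:NS}
D(P\|R_\lambda)=\int_0^\lambda \chi^2(P\|R_s)\,\frac{\dd s}{s},\qquad \lambda\in[0,1].
\end{align}
Versions of it were also found in \cite{Aud,MP,MMS}. It underlies the moment bounds and strong data-processing inequalities of \cite{NS}, it was extended to $\alpha$-divergences in \cite{Nis}, and integrals of this kind are used for estimation in \cite{Bach}.

Identity \eqref{eq:NS} uses a continuum of chi-squared divergences. Two earlier works come closest to the question of what fewer of them can tell. Sason \cite{Sas} found the sharp bounds on $D(P\|Q)$ given the two values $\chi^2(P\|Q)$ and $\chi^2(Q\|P)$. Faust and Fawzi \cite{FF} studied $n$-term discretizations. Their results give a sum that approximates $D(P\|Q)$ within $O(n^{3/2}\ee^{-\pi\sqrt n})\,\chi^2(P\|Q)$, against the order $n^{-2}$ of Gaussian quadrature, and they conjectured that $O(\ee^{-\pi\sqrt{2n}})$ is possible.

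\subsection{Paper Contributions}

Theorem~\ref{thm:main} is the asymptotically optimal $n$-term form of \eqref{eq:NS}, with exact constants, for every fixed $\lambda\in(0,1]$. The error is relative if $\lambda<1$, and it is measured against $\chi^2(P\|Q)$ if $\lambda=1$. Theorem~\ref{thm:sets} characterizes the sets of mixtures that can replace the continuum in \eqref{eq:NS} with no loss at all. Theorem~\ref{thm:alpha} extends Theorem~\ref{thm:main} to $\alpha$-divergences.

The main step is the converse, which covers all deterministic adaptive procedures. It does not follow from a lower bound on uniform rational approximation. The usual argument that adaptation is useless needs a symmetric class of inputs (see \cite{Nov}), and positive measures do not form one. We construct, for each $n$, a single pair $(P,Q)$ whose answers leave the full uncertainty for \emph{every} choice of $n$ mixtures.

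Several ideas are borrowed. The form of the asymptotics is that of Stahl's theorem \cite{Stahl}: the error of best rational approximation of $x^\alpha$ on $[0,1]$ is asymptotic to $4^{1+\alpha}|\sin\pi\alpha|\,\ee^{-2\pi\sqrt{\alpha n}}$. Formal differentiation at $\alpha=1$ suggests our constant $16\pi$, although we do not use that theorem. Our sums combine tapered clustering of nodes \cite{TNW,HHT,Xiang} with Ogata's quadrature at Bessel zeros \cite{Oga}. Squared Blaschke products are a standard tool for lower bounds on quadrature in Hardy spaces \cite{AB}. The factor $2$ in Lemma~\ref{lem:mean} is a local analogue of the one in Szeg\H{o}'s asymptotics for monic orthogonal polynomials on an interval \cite{Sze}.

\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes the notation and defines the procedures. The results are stated in Section~\ref{sec:main}, applied in Section~\ref{sec:appl}, and proved in Section~\ref{sec:proofs}.

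\section{Preliminaries and Notation}
\label{sec:prelim}

Logarithms are natural, and $a_n\sim b_n$ means that $a_n/b_n\to1$. If $P,Q$ have densities $p,q$, their $f$-divergence is $D_f(P\|Q):=\int q\,f(p/q)$, with the usual limiting conventions where $p$ or $q$ vanishes.

\begin{definition}
For $t>0$, let
\begin{align}
\phi_s(t)&:=\frac{(t-1)^2}{s+(1-s)t}, && s\in[0,1],\\
k_\lambda(t)&:=t\log\frac{t}{\lambda+(1-\lambda)t}-\lambda(t-1), && \lambda\in(0,1],\\
f_\alpha(t)&:=\frac{t^\alpha-1-\alpha(t-1)}{\alpha(\alpha-1)}, && \alpha\in(0,2]\setminus\{1\},
\end{align}
and let $f_1:=k_1$.
\end{definition}

Then $D_{k_\lambda}(P\|Q)=D(P\|R_\lambda)$, and $D_{f_\alpha}$ is the $\alpha$-divergence, with $D_{f_2}=\frac12\chi^2$. The Gy\"orfi--Vajda divergence $D_{\phi_s}(P\|Q)$ equals $s^{-2}\chi^2(P\|R_s)$ for $s>0$, and $\chi^2(Q\|P)$ for $s=0$.

We use the kernel
\begin{align}\label{eq:K}
K_t(\gamma):=\frac{(t-1)^2}{(1+\gamma)^2(t+\gamma)}
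=\frac1{t+\gamma}-\frac1{1+\gamma}+\frac{t-1}{(1+\gamma)^2},
\end{align}
which is $1/(t+\gamma)$ minus its first-order Taylor polynomial at $t=1$. If $s=\gamma/(1+\gamma)$, then $\phi_s(t)=(1+\gamma)^3K_t(\gamma)$. Direct integration gives
\begin{align}\label{eq:rep}
k_\lambda(t)=\int_0^{\lambda/(1-\lambda)}\gamma K_t(\gamma)\,\dd\gamma,\qquad
f_\alpha(t)=c_\alpha\int_0^\infty\gamma^\alpha K_t(\gamma)\,\dd\gamma\quad(0<\alpha<2),
\end{align}
where $c_\alpha:=\frac{\sin\pi\alpha}{\pi\alpha(1-\alpha)}>0$ and $c_1:=1$. The first equality is the scalar form of \eqref{eq:NS}.

\begin{definition}\label{def:proc}
An \emph{$n$-query procedure} selects $s_1,\dots,s_n\in[0,1]$ one at a time, and it receives the exact value $D_{\phi_{s_i}}(P\|Q)$ after selecting $s_i$. Each $s_i$, and the final output $\widehat D\in\Reals$, is an arbitrary deterministic function of the answers received so far. We denote by $E_n(f,w)$ the infimum of the numbers $\varepsilon$ for which some $n$-query procedure satisfies
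\begin{align}\label{eq:guarantee}
\bigl|\widehat D-D_f(P\|Q)\bigr|\le\varepsilon\,D_w(P\|Q)
\end{align}
for all pairs with $D_w(P\|Q)<\infty$, on all measurable spaces.
\end{definition}

\section{Relations Between Divergences}
\label{sec:main}

\subsection{The Optimal Finite Form of the Integral Relation}

\begin{theorem}\label{thm:main}
The following hold as $n\to\infty$.
\begin{enumerate}
\item[a)] Fix $\lambda\in(0,1)$. There are at most $n$ points $s_i\in(0,\lambda)$ and weights $\omega_i>0$, depending only on $n$ and $\lambda$, such that for all $P,Q$
\begin{align}\label{eq:maina}
\Bigl|D(P\|R_\lambda)-\sum_i\omega_i\,\chi^2(P\|R_{s_i})\Bigr|\le\varepsilon_n\,D(P\|R_\lambda),
\qquad \varepsilon_n\sim\frac{16\pi}{1-\lambda}\,\ee^{-2\pi\sqrt n}.
\end{align}
\item[b)] There are at most $n$ points $s_i\in(0,1)$ and weights $\omega_i>0$, depending only on $n$, such that whenever $\chi^2(P\|Q)<\infty$
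\begin{align}\label{eq:mainb}
\Bigl|D(P\|Q)-\sum_i\omega_i\,\chi^2(P\|R_{s_i})\Bigr|\le\varepsilon_n'\,\chi^2(P\|Q),
\qquad \varepsilon_n'\sim4\pi\,\ee^{-\pi\sqrt{2n}}.
\end{align}
\item[c)] Both errors are asymptotically optimal among all $n$-query procedures:
\begin{align}
E_n(k_\lambda,k_\lambda)\sim\varepsilon_n,\qquad E_n(k_1,\phi_1)\sim\varepsilon_n'.
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
See Sections~\ref{sub:setting}--\ref{sub:converse}.
\end{proof}

\begin{remark}\label{rem:der}
The proof shows that Item~c) remains true if each query at $s\in(0,1)$ also returns the derivative of $D_{\phi_s}(P\|Q)$ in $s$. Randomized procedures and noisy answers are not treated, and no explicit rate is claimed for the convergence implied by $\sim$.
\end{remark}

\subsection{Sets of Mixtures That Determine the Relative Entropy}

\begin{theorem}\label{thm:sets}
Let $\mathcal S\subseteq[0,1]$ and $\lambda\in(0,1]$. Put $w:=k_\lambda$ if $\lambda<1$, and $w:=\phi_1$ if $\lambda=1$. The following are equivalent.
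\begin{enumerate}
\item[a)] $\sum_{s\in\mathcal S}\sqrt{s(1-s)}=\infty$.
\item[b)] For every $\varepsilon>0$, some fixed finite linear combination of the $\chi^2(P\|R_s)$, $s\in\mathcal S$, is within $\varepsilon D_w(P\|Q)$ of $D(P\|R_\lambda)$ whenever $D_w(P\|Q)<\infty$.
\item[c)] Any two pairs with equal values of $D_{\phi_s}$ for all $s\in\mathcal S$ have equal values of $D(P\|R_\lambda)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sub:sets}.
\end{proof}

\begin{remark}
For example, the mixing weights $j^{-r}$, $j\ge1$, with $r>0$, determine $D(P\|Q)$ for all pairs if and only if $r\le2$. Condition~a) is the classical criterion for completeness of simple fractions \cite{Ach}. The additional point is that, when it fails, the relative entropy itself is undetermined.
\end{remark}

\subsection{An Extension to $\alpha$-Divergences}

The next result also covers the relative entropy when $\chi^2(P\|Q)$ is infinite but a divergence of some order $\beta>1$ is finite.

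\begin{theorem}\label{thm:alpha}
Fix $\beta\in(1,2]$ and $\alpha\in(0,\beta)$. As $n\to\infty$,
\begin{align}\label{eq:alpha}
E_n(f_\alpha,f_\beta)\sim4\pi c_\alpha\,\beta(\beta-1)^{\alpha/\beta}
\exp\Bigl(-2\pi\sqrt{\alpha(\beta-\alpha)n/\beta}\Bigr).
\end{align}
This error is attained by fixed positive combinations of at most $n$ divergences $\chi^2(P\|R_s)$ with $s\in(0,1)$.
\end{theorem}
\begin{proof}
See Sections~\ref{sub:setting}--\ref{sub:converse}.
\end{proof}

\section{Applications}
\label{sec:appl}

\subsection{Reduction to Least-Squares Estimation}

Let $X$ be a bit with $\Pr[X=1]=s\in(0,1)$, and let $Y$ have law $P$ or $Q$ according as $X=0$ or $X=1$. The minimum mean-square error in estimating $X$ from $Y$ is $s(1-s)-s^2(1-s)^2D_{\phi_s}(P\|Q)$. A query is therefore a least-squares problem with a chosen prior. By Theorem~\ref{thm:main}, for fixed $\lambda\in(0,1)$, the least number of such values that guarantees relative accuracy $\varepsilon$ for $D(P\|R_\lambda)$ is
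\begin{align}
\frac1{4\pi^2}\log^2\frac{16\pi}{(1-\lambda)\varepsilon}+o\Bigl(\log\frac1\varepsilon\Bigr),\qquad\varepsilon\to0,
\end{align}
whether the priors are fixed in advance or selected adaptively.

\subsection{Strong Data Processing and Maximal Correlation}

Let a channel map $P_X,Q_X$ to $P_Y,Q_Y$. Write $\rho_{\mathrm m}(s)$ for the maximal correlation of its input and output when the input has law $(1-s)P_X+sQ_X$. In \cite{NS}, the contraction of relative entropy is bounded through $\sup_s\rho_{\mathrm m}(s)$. For skew divergences, finitely many universal values of $s$ suffice up to a factor close to $1$.

\begin{corollary}
With $\lambda$, $s_i$ and $\varepsilon_n<1$ as in \eqref{eq:maina},
\begin{align}
D_{k_\lambda}(P_Y\|Q_Y)\le\frac{1+\varepsilon_n}{1-\varepsilon_n}\,\max_i\rho_{\mathrm m}^2(s_i)\;D_{k_\lambda}(P_X\|Q_X).
\end{align}
\end{corollary}
\begin{proof}
The squared maximal correlation is the contraction coefficient of $\chi^2$. Apply this to each term of the positive sum in \eqref{eq:maina}.
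\end{proof}

\subsection{Quantum Relative Entropy}

For $1\le\alpha<\beta\le2$, Faust and Fawzi \cite{FF} consider the infimum $\epsilon^{[n]}_{\alpha,\beta}$ of $\sup_t|f_\alpha(t)-r(t)|/f_\beta(t)$ over positive combinations $r$ of $n$ functions $\phi_s$. Each such $r$ defines a procedure, and Proposition~\ref{prop:upper} below is a pointwise bound. Hence $\epsilon^{[n]}_{\alpha,\beta}$ is asymptotic to the right side of \eqref{eq:alpha}. This proves the rate conjectured after \cite[Theorem~4]{FF}.

Their motivation was the approximation of the quantum relative entropy $D(\rho\|\sigma)$ by Petz divergences with generators $\phi_s$. For positive definite states, apply \eqref{eq:mainb} to the Nussbaum--Szko{\l}a distributions \cite{NSz}. It follows that $n$ such terms give an error of at most $\varepsilon_n'\,(\operatorname{Tr}\rho^2\sigma^{-1}-1)$, in every finite dimension.

\section{Proofs}
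\label{sec:proofs}

\subsection{A Common Setting for Theorems~\ref{thm:main} and~\ref{thm:alpha}}
\label{sub:setting}

The statements on $D(P\|Q)$ in Theorem~\ref{thm:main} are the case $(\alpha,\beta)=(1,2)$ of Theorem~\ref{thm:alpha}. We treat the following two cases together.

\emph{Case I.} Here $f=f_\alpha$, $w=f_\beta$, $c=c_\alpha$, $\Gamma=\infty$, $I=\Reals$, and
\begin{align*}
\gamma(u):=(\beta-1)^{1/\beta}\ee^{-u},\quad
\psi(x):=\max\{\alpha x,(\alpha-\beta)x\},\quad
\kappa:=4\pi c_\alpha\beta(\beta-1)^{\alpha/\beta}.
\end{align*}
We interpret $\gamma(u)^\alpha$ as $(\beta-1)^{\alpha/\beta}\ee^{-\alpha u}$.

\emph{Case II.} Here $f=w=k_\lambda$ with $\lambda<1$, $c=\alpha=\beta=1$, $\Gamma=\lambda/(1-\lambda)$, $I=(0,\infty)$, and
\begin{align*}
\gamma(u):=\frac{\Gamma}{\cosh^2(u/2)},\qquad \psi(x):=|x|,\qquad \kappa:=\frac{16\pi}{1-\lambda}.
\end{align*}

In both cases $\gamma$ decreases on $I$ from $\Gamma$ to $0$, with $|\gamma'|\le\gamma$. For each $t>0$ there is a unique $y=y(t)\in I$ with $\gamma(y+\ii\pi)=-t$; in Case~II it is given by $t=\Gamma/\sinh^2(y/2)$. We have
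\begin{align}\label{eq:fw}
f(t)=c\int_0^\Gamma\gamma^\alpha K_t(\gamma)\,\dd\gamma,\qquad
w(t)\asymp(t-1)^2(1+t)^{\beta-2},
\end{align}
where $\asymp$ means that the ratio lies between two positive constants. Note that $f_\beta(0)=1/\beta$, that $f_\beta(t)\sim t^\beta/(\beta(\beta-1))$ at infinity, and that $k_\lambda(0)=\lambda$. These give
\begin{align}\label{eq:kappa}
\frac{4\pi c\,t^\alpha}{w(t)}=(\kappa+o(1))\,\ee^{-\psi(y)}\qquad(y\in I,\ |y|\to\infty),
\end{align}
both for $t=\gamma(y)$ and for $t=-\gamma(y+\ii\pi)$.

Define $\ell_n>0$ by
\begin{align}\label{eq:elln}
\int_I(\ell_n-\psi(x))_+\,\dd x=2\pi^2n.
\end{align}
Thus $\ell_n=2\pi\sqrt{\alpha(\beta-\alpha)n/\beta}$ in Case~I, and $\ell_n=2\pi\sqrt n$ in Case~II. We must show that $E_n(f,w)\sim\kappa\,\ee^{-\ell_n}$ and that positive sums attain this value. For a large parameter $\ell$, put
\begin{align}
T(x):=(\ell-\psi(x))_+,\qquad A:=\ell^{1/5},\qquad L:=\ell^{2/5}.
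\end{align}
Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $\ell\to\infty$, and constants $C$ do not depend on $\ell$ or $t$.

\subsection{Achievability}

\begin{proposition}\label{prop:upper}
There is a positive combination $r$ of $\frac1{2\pi^2}\int_IT+o(\ell)$ functions $t\mapsto K_t(\gamma_k)$, with $0<\gamma_k<\Gamma$, such that
\begin{align}\label{eq:upper}
|f(t)-r(t)|\le(\kappa+o(1))\,\ee^{-\ell}\,w(t)\qquad\text{uniformly in }t>0.
\end{align}
\end{proposition}

Take $\ell=\ell_n-\delta$ with a fixed $\delta>0$. Since $\int_IT$ is a constant multiple of $\ell^2$, there are at most $n$ terms when $n$ is large. Inequality \eqref{eq:upper} passes to the limit $t\to0$ and, after division by $t$, to $t\to\infty$. It can therefore be integrated to give \eqref{eq:guarantee}. As $\delta$ is arbitrary, all the achievability claims follow.

\begin{proof}
\emph{Step 1: a phase function.}
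Let $Z:=\{0\}\cup\{x\in\Reals:T(x)=0\}$, let $\mathcal N:=\{x:\dist(x,Z)\le L/2\}$, and put
\begin{align}
h(x):=T(x)+A\bigl(1-\dist(x,Z)/L\bigr)_+.
\end{align}
For large $\ell$, the function $h$ has a bounded Lipschitz constant, it equals $A$ where $T=0$, and
\begin{align}\label{eq:h}
A/2\le h\le2\ell,\qquad \psi+h\ge\ell\ \text{ on }\Reals,\qquad \psi+h\ge\ell+A/2\ \text{ on }\mathcal N.
\end{align}
Define an entire function $\theta$ by $\theta(0)=0$ and
\begin{align}
2\pi\theta'(u)=\frac1{\sqrt{2\pi}}\int_\Reals h(x)\,\ee^{-(u-x)^2/2}\,\dd x.
\end{align}
By the Lipschitz property, uniformly for $x\in\Reals$ and $0\le v\le2\pi$,
\begin{align}\label{eq:theta}
2\pi\re\theta'(x+\ii v)=h(x)+O(1),\qquad 2\im\theta(x+\ii v)=\frac v\pi\bigl(h(x)+O(1)\bigr).
\end{align}
For $x\notin\mathcal N$, both $O(1)$ terms are $o(1)$. Indeed, Gaussian smoothing reproduces affine functions, $T$ is affine within distance $L/2$ of $x$, and $h-T$ has Lipschitz constant $A/L\to0$. By \eqref{eq:theta}, $\theta$ increases on $\Reals$ and maps the strip $0<\im u\le2\pi$ into the upper half-plane. In Case~II it is odd.

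\emph{Step 2: the quadrature rule.}
In Case~I, let $H(z):=\ee^{\ii z}/\cos z$, let $j_k$ be the zeros of the cosine, and let $d_k:=\pi$. In Case~II, let $H:=H_0^{(1)}/J_0$ be the ratio of the Hankel and Bessel functions, let $j_k$ be the positive zeros of $J_0$, and let $d_k:=2/(j_kJ_1(j_k)^2)$. The following facts are elementary in Case~I. In Case~II they follow from the Wronskian, the connection formulas and the large-argument expansions in \cite[\S\S10.5, 10.17, 10.27, 10.40]{DLMF}.
\begin{itemize}
\item $H$ is analytic for $\im z>0$, and $|H(z)|\sim2\ee^{-2\im z}$ uniformly as $\im z\to\infty$.
\item On $I$ we have $\re H=1$, apart from simple poles at the $j_k$ with residues $-\ii d_k/\pi$. The $d_k$ are positive and bounded, and $j_k-k\pi$ converges as $|k|\to\infty$.
\item For bounded $\im z\ge0$ and $|\re z-j_k-\pi/2|\le1$, the function $H$ is bounded uniformly in large $|k|$.
\item In Case~II, $H$ is purely imaginary on the positive imaginary axis, and its singularity at $0$ is logarithmic.
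\end{itemize}
Fix $t$ and let $g(u):=-c\,\gamma'(u)\gamma(u)^\alpha K_t(\gamma(u))$, so that $f(t)=\int_Ig$. Since $0\le2-\beta\le1$ and $\gamma(1+t)\le(1+\gamma)(t+\gamma)$, we have
\begin{align*}
\frac{\gamma\,(1+t)^{2-\beta}}{t+\gamma}\le(1+\gamma)^{2-\beta}.
\end{align*}
Together with \eqref{eq:fw}, this gives for $x\in I$
\begin{align}\label{eq:g}
|g(x+2\pi\ii)|=g(x)\le\frac{C\gamma(x)^\alpha}{(1+\gamma(x))^\beta}\,w(t)\le C\ee^{-\psi(x)}w(t).
\end{align}
Define $u_k\in I$ by $\theta(u_k)=j_k$, and set
\begin{align}
r_\infty(t):=\sum_k\frac{d_k\,g(u_k)}{\theta'(u_k)}.
\end{align}
Each term is a positive multiple of $K_t(\gamma(u_k))$. Let $r$ consist of the terms with $\psi(u_k)\le\ell+A$. By Step~1, their number is
\begin{align}
\frac1\pi\int_{I\cap\{\psi\le\ell+A\}}\theta'+O(1)=\frac1{2\pi^2}\int_IT+O(AL)+o(\ell),
\end{align}
and $AL=o(\ell)$. In the omitted range $\theta'\asymp A$, and each unit interval holds $O(A)$ nodes. Hence \eqref{eq:g} gives
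\begin{align}\label{eq:tail}
0\le r_\infty(t)-r(t)\le C\ee^{-\ell-A}w(t).
\end{align}

\emph{Step 3: an exact error formula.}
Let $\Omega(u):=c\,\gamma(u)^\alpha H(\theta(u))$ and $m(t):=2\pi\im\Omega(y(t)+\ii\pi)$. We claim that
\begin{align}\label{eq:exact}
f(t)-r_\infty(t)=m(t)-m(1)-m'(1)(t-1)+\re\int_Ig(x+2\pi\ii)\,H(\theta(x+2\pi\ii))\,\dd x.
\end{align}
To prove it, integrate $g\cdot(H\circ\theta)$ around $\{\re u\in I,\ 0<\im u<2\pi\}$, passing above each $u_k$ along a shrinking semicircle, and take real parts. The lower side gives $f(t)-r_\infty(t)$.

At an infinite end, close the contour along vertical segments $\re u=\theta^{-1}(j_k+\pi/2)$. For fixed $\ell$ and $t$, we have $\theta'\to A/(2\pi)$ and $g\to0$ uniformly on these segments as $|k|\to\infty$. Thus $H\circ\theta$ stays bounded on them, and their contribution vanishes.

In Case~II there is also a side on the imaginary axis. With $\zeta:=1/\gamma(u)$,
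\begin{align*}
g(u)\,\dd u=\frac{(t-1)^2\,\dd\zeta}{(1+\zeta)^2(1+t\zeta)}.
\end{align*}
On that side $\zeta\in[0,1/\Gamma]$, so this form is real and regular, while $H\circ\theta$ is purely imaginary. The real part of this contribution is zero.

The only poles inside the contour are $y(t)+\ii\pi$ and $y(1)+\ii\pi$. The term $1/(t+\gamma)$ of \eqref{eq:K} produces the residue $-\Omega(y(t)+\ii\pi)$, which contributes $m(t)$. The other two terms of \eqref{eq:K} subtract its Taylor polynomial at $t=1$. This proves \eqref{eq:exact}.

\emph{Step 4: estimates.}
By \eqref{eq:h}, \eqref{eq:theta} and \eqref{eq:g}, the integral in \eqref{eq:exact} has modulus at most
\begin{align}
Cw(t)\int_I\ee^{-\psi-2h}\le Cw(t)\,\ee^{-A/2}\int_I\min\{\ee^{-\ell},\ee^{-\psi}\}=o(\ee^{-\ell})\,w(t).
\end{align}
If $|t-1|\le\frac12$, then $y(t)$ lies in a fixed compact subset of $I$. On the disc of radius $1/\ell$ about $y(t)+\ii\pi$, we have $|\Omega|\le C\ee^{-\ell-A/2}$ by \eqref{eq:h} and \eqref{eq:theta}. Cauchy's estimates show that $m,m',m''$ are $O(\ell^2\ee^{-\ell-A/2})$ on $[\frac12,\frac32]$. So the Taylor remainder in \eqref{eq:exact} is $o(\ee^{-\ell})w(t)$ there.

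If $|t-1|\ge\frac12$, then $1+t\le Cw(t)$, so $m(1)+m'(1)(t-1)=o(\ee^{-\ell})w(t)$. Moreover, with $y=y(t)$,
\begin{align}
|m(t)|\le(4\pi+o(1))\,c\,t^\alpha\,\ee^{-2\im\theta(y+\ii\pi)}.
\end{align}
For $y\in\mathcal N$, this is at most $C\ee^{-\psi(y)-h(y)}w(t)=o(\ee^{-\ell})w(t)$. For $y\notin\mathcal N$, it is at most $(\kappa+o(1))\ee^{-\ell}w(t)$, by \eqref{eq:kappa}, \eqref{eq:h} and the sharper form of \eqref{eq:theta}. With \eqref{eq:tail}, this proves \eqref{eq:upper}.
\end{proof}

\subsection{Tools for the Converse}
\label{sub:tools}

Let $\nu$ be a positive measure on $(0,\infty)$ with finite mass $m_0$ and finite first moment $m_1$. For small $\tau>0$, put
\begin{align}\label{eq:pair}
t_\tau:=\frac{1-\tau m_1}{1-\tau m_0},\qquad Q_\nu:=\tau\nu+(1-\tau m_0)\,\delta_{t_\tau},\qquad P_\nu(\dd t):=t\,Q_\nu(\dd t).
\end{align}
These are probability measures, and for every generator $\varphi$,
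\begin{align}\label{eq:real}
D_\varphi(P_\nu\|Q_\nu)=\tau\int\varphi\,\dd\nu+(1-\tau m_0)\,\varphi(t_\tau).
\end{align}
The first lemma supplies perturbations of $\nu$.

\begin{lemma}\label{lem:sigma}
Let $F$ be analytic for $\re z>0$, real on $(0,\infty)$, and continuous on $\{\re z\ge0\}\setminus\{0\}$, with $|F(z)|\le C\min\{|z|^4,|z|^{-8}\}$. Then the signed measure
\begin{align}
\sigma_F(\dd t):=\re F(\ii\sqrt t)\,\frac{\dd t}{\pi\sqrt t}
\end{align}
annihilates $t^{-1},1,t,t^2$, and
\begin{align}\label{eq:sigma}
\int K_t(\gamma)\,\sigma_F(\dd t)=\frac{F(\sqrt\gamma)}{\sqrt\gamma},\qquad\gamma>0.
\end{align}
\end{lemma}
\begin{proof}
Poisson's formula for the half-plane gives $\int(t+\gamma)^{-1}\sigma_F(\dd t)=F(\sqrt\gamma)/\sqrt\gamma$. The four powers are integrable against $|\sigma_F|$. Letting $\gamma\to0$ treats $t^{-1}$. Multiplying in turn by $\gamma,\gamma^2,\gamma^3$ and letting $\gamma\to\infty$ treats $1,t,t^2$. Now \eqref{eq:sigma} follows from \eqref{eq:K}.
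\end{proof}

With points $s_i\in(0,1)$ we associate
\begin{align}\label{eq:B}
B(z):=\prod_i\Bigl(\frac{z-z_i}{z+z_i}\Bigr)^2,\qquad z_i:=\sqrt{\frac{s_i}{1-s_i}}.
\end{align}
This function is nonnegative on $(0,\infty)$, bounded by $1$ in the right half-plane, and unimodular on the imaginary axis. Suppose that $F/B$ is analytic and $\nu+\sigma_F\ge0$. By Lemma~\ref{lem:sigma} and \eqref{eq:real}, the pairs built from $\nu$ and from $\nu+\sigma_F$ give the same answers at $s=0$, at $s=1$, and at every $s_i$. Since the zeros of $B$ are double, the derivatives at the $s_i$ agree too, which accounts for Remark~\ref{rem:der}.

The second lemma shows that $B$ cannot be too small on average. Jensen's inequality alone would give $1$ in place of $2$.

\begin{lemma}\label{lem:mean}
Fix $x_0>0$ and $c_0\in(0,1]$. Let $\varrho(x):=1$ for $|x|\ge x_0$, and $\varrho(x):=c_0$ otherwise. Let $Y:=\{x\in\Reals:\psi(x)\le\ell-A\}$ and
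\begin{align}
b(x):=\prod_{i=1}^N\tanh^2\frac{x-x_i}4,\qquad x_1,\dots,x_N\in\Reals,\qquad 2\pi^2(N-1)\le\int_\Reals T.
\end{align}
Then, uniformly in $b$,
\begin{align}\label{eq:mean}
\frac1{|Y|}\int_Y\varrho\,b\,\ee^{\ell-\psi}\ge2-o(1).
\end{align}
\end{lemma}
\begin{proof}
Write $X:=b\,\ee^{\ell-\psi}$ and fix $\delta>0$. Choose an integer $M\ge1$, and then $v\in(0,\pi/2)$, such that for all $x,x'$
\begin{align}\label{eq:M}
|\psi(x+x')-\psi(x)|\le\delta+2M\log\cosh(x'/4),\qquad 2M\log(1+\sin v)\le\delta.
\end{align}
Let $\mathbb E$ denote integration over $\zeta\in\Reals$ against the harmonic measure of the upper half-plane at $\zeta_*:=\ee^{\ii v}$. Under this measure, $4\log|\zeta|$ has an even density $\Pi(x)=O(\ee^{-|x|/4})$. Put $\Lambda:=\Pi*\log b\le0$. We first show that, for some $c_1=c_1(v)>0$,
\begin{align}\label{eq:local}
(\Pi*X)(x)\ge2\ee^{-2\delta}\,\frac{\ee^{\ell-\psi(x)+\Lambda(x)}}{1+\ee^{c_1\Lambda(x)}},\qquad x\in\Reals.
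\end{align}

Fix $x$, let $\zeta_i:=\ee^{(x_i-x)/4}$, and define
\begin{align*}
G(\zeta):=\Bigl(\frac{2\zeta}{(\zeta+\ii)^2}\Bigr)^M\prod_i\frac{\zeta^2-\zeta_i^2}{(\zeta+\ii\zeta_i)^2},\qquad
\Theta(\zeta):=\Bigl(\frac{\zeta-\ii}{\zeta+\ii}\Bigr)^{2M}\prod_i\Bigl(\frac{\zeta-\ii\zeta_i}{\zeta+\ii\zeta_i}\Bigr)^2.
\end{align*}
Both functions are bounded and analytic in the upper half-plane, and $G=\Theta\overline G$ on $\Reals$. By \eqref{eq:M},
\begin{align}\label{eq:GX}
|G(\pm\ee^{x'/4})|^2=\frac{b(x+x')}{\cosh^{2M}(x'/4)}\le\ee^{\delta+\psi(x)-\ell}X(x+x').
\end{align}
Let $G_*:=G(\zeta_*)$. The rational function $G$ has no zeros in the open upper half-plane, so
\begin{align}\label{eq:Gstar}
\log|G_*|^2=\mathbb E\log|G|^2=\Lambda(x)-2M\log(1+\sin v)\ge\Lambda(x)-\delta.
\end{align}
We have $\mathbb EG=G_*$ and $\mathbb E[G\overline\Theta]=\overline{G_*}$. Thus $G_*+\overline{G_*}\Theta$ has inner product $2|G_*|^2$ with $G$, and its squared norm is at most $2|G_*|^2(1+|\Theta(\zeta_*)|)$. The Cauchy--Schwarz inequality gives
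\begin{align}\label{eq:CS}
\mathbb E|G|^2\ge\frac{2|G_*|^2}{1+|\Theta(\zeta_*)|}.
\end{align}
With $C_i:=\cosh((x-x_i)/4)\ge1$, evaluation at $\zeta_*$ gives
\begin{align*}
\ee^{\Lambda(x)}=\prod_i\frac{C_i^2-\cos^2v}{(C_i+\sin v)^2},\qquad
|\Theta(\zeta_*)|\le\prod_i\frac{C_i-\sin v}{C_i+\sin v}.
\end{align*}
The $i$th factor of the first product is at least $\ee^{-C(v)/C_i}$, and that of the second is at most $\ee^{-2(\sin v)/C_i}$. Hence $|\Theta(\zeta_*)|\le\ee^{c_1\Lambda(x)}$, and \eqref{eq:GX}--\eqref{eq:CS} yield \eqref{eq:local}.

Suppose now that the left side of \eqref{eq:mean} is at most $2\ee^{-3\delta}$ for arbitrarily large $\ell$. Then $\int_YX=O(\ell)$, while $X\le\ee^A$ outside $Y$. So $\log(\Pi*X)\le O(A)$ everywhere. Let $Y'$ consist of the points of $Y$ at distance at least $L$ from both $0$ and $\Reals\setminus Y$. On $Y'$, the exponential decay of $\Pi$ gives
\begin{align}\label{eq:Yprime}
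\Pi*X\le\Pi*(\varrho X1_Y)+o(1)=O(\ell).
\end{align}
Since $|Y\setminus Y'|=O(L)$ and $AL=o(\ell)$, Jensen's inequality on $Y'$ shows that
\begin{align}\label{eq:contra}
\frac1{|Y|}\int_Y\log(\Pi*X)\le\log2-3\delta+o(1).
\end{align}
On the other hand, \eqref{eq:local} and \eqref{eq:Yprime} imply $\Lambda\le-A+O(\log\ell)$ on $Y'$. The mean of $\log(1+\ee^{c_1\Lambda})$ over $Y$ is therefore $o(1)$. Also $\int_\Reals\log\tanh^2(x/4)\,\dd x=-2\pi^2$, so
\begin{align}
\int_Y(\ell-\psi+\Lambda)\ge\int_\Reals T-O(A^2)-2\pi^2N\ge-o(\ell).
\end{align}
By \eqref{eq:local}, the left side of \eqref{eq:contra} is then at least $\log2-2\delta-o(1)$, a contradiction. As $\delta$ is arbitrary, \eqref{eq:mean} follows.
\end{proof}

\subsection{The Converse for Adaptive Procedures}
\label{sub:converse}

Let $\ell=\ell_n$, let $Y_I:=Y\cap I$, and fix $\delta\in(0,1)$. Constants may now depend on $\delta$, but not on the procedure.

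\emph{Step 1: building blocks.}
Consider the functions
\begin{align}\label{eq:a}
a(z)=\frac{z^2}{(1+z)^6}\;p\Bigl(\frac{1-z}{1+z}\Bigr),\qquad p\text{ a real polynomial},
\end{align}
and the associated positive measures on $(0,\infty)$,
\begin{align}\label{eq:mueta}
\mu(\dd t):=|a(\ii\sqrt t)|^2\frac{\dd t}{\pi\sqrt t},\qquad
\eta(\dd\gamma):=a(\sqrt\gamma)^2\frac{\dd\gamma}{\pi\sqrt\gamma}.
\end{align}
For each $j\in\{0,\beta\}$ we can choose $a=a^{(j)}$, and then a common $R>1$, such that
\begin{align}\label{eq:near}
\int t^j\,\mu(\dd t)=1,\qquad\int_{1/R}^R\gamma^j\,\eta(\dd\gamma)>1-\delta.
\end{align}
To see this, consider $z^{\epsilon-1/2}(1+z)^{-2\epsilon}$ for small $\epsilon>0$. It lies in the Hardy space $H^2$ of the right half-plane. The integrals of its squared modulus over the positive real and the positive imaginary axes are both asymptotic to $1/\epsilon$ as $\epsilon\to0$. The function $z^{j+2}(1+z)^{-6}$ is outer, so by Beurling's theorem \cite[Ch.~II]{Gar} the functions $z^ja(z)$ are dense among the $H^2$ functions that are real on $(0,\infty)$. Approximation, Fatou's lemma and normalization give \eqref{eq:near}.

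For $\xi>0$, put $a_\xi(z):=\xi^{-1/4}a^{(j)}(z/\sqrt\xi)$, where $j=0$ if $\xi\le1$ and $j=\beta$ otherwise. Its measures $\mu_\xi,\eta_\xi$ in \eqref{eq:mueta} are those of $a^{(j)}$, dilated by $\xi$. Let $W(\xi):=\int w\,\dd\mu_\xi$. By dominated convergence, $W(\xi)/w(\xi)\to1$ as $\xi\to0$ or $\xi\to\infty$. Hence $W(\xi)\asymp(1+\xi)^\beta$.

\emph{Step 2: the hard pair.}
Let $\Xi:=\bigcup_{x\in Y_I}[\gamma(x)/R,\,R\gamma(x)]$, and define
\begin{align}\label{eq:nu0}
\nu_0:=\int_\Xi\mu_\xi\,\frac{\dd\xi}{\xi W(\xi)},\qquad
\eta_0:=\int_\Xi\eta_\xi\,\frac{\dd\xi}{\xi W(\xi)}.
\end{align}
Then $\int w\,\dd\nu_0=\int_\Xi\dd\xi/\xi=|Y_I|+O(1)$. Since $w(t_\tau)=O(\tau^2)$ as $\tau\to0$, we can fix $\tau=\tau(n)$ in \eqref{eq:pair}, for $\nu=\nu_0$, so that $w(t_\tau)\le\tau$.

Take any procedure satisfying \eqref{eq:guarantee}, and run it on $(P_{\nu_0},Q_{\nu_0})$. Let $B$ be the product \eqref{eq:B} over its queries in $(0,1)$, and put
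\begin{align}
J:=4\pi c\int_0^\Gamma\gamma^\alpha B(\sqrt\gamma)\,\eta_0(\dd\gamma).
\end{align}

\emph{Step 3: a lower bound on $J$.}
Let $d(\gamma)$ be the density of $\eta_0$ with respect to $\dd\gamma/\gamma$. For $\gamma\in\gamma(Y_I)$, keep only $\xi\in[\gamma/R,R\gamma]$ in \eqref{eq:nu0}. This gives $d(\gamma)\ge d_R(\gamma)$, where $d_R$ does not depend on $n$ and has a positive lower bound on each compact subset of $(0,\infty)$. As $\gamma\to0$ or $\gamma\to\infty$, the product $w(\gamma)d_R(\gamma)$ tends to the second integral in \eqref{eq:near}, with $j=0$ or $j=\beta$ respectively. By \eqref{eq:kappa}, there is thus a fixed $\varrho$ as in Lemma~\ref{lem:mean} such that
\begin{align}\label{eq:J1}
J\ge(1-\delta)\,\kappa\int_{Y_I}\varrho(x)\,\ee^{-\psi(x)}\,B\bigl(\sqrt{\gamma(x)}\bigr)\frac{|\gamma'(x)|}{\gamma(x)}\,\dd x.
\end{align}
In Case~I, $|\gamma'|/\gamma=1$, and $B(\sqrt{\gamma(x)})$ is a product $b(x)$ as in Lemma~\ref{lem:mean} with $N\le n$.

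In Case~II, define $x_i\ge0$ by $\gamma(x_i)=\min\{z_i^2,\Gamma\}$. Moving a zero $z_i>\sqrt\Gamma$ to $\sqrt\Gamma$ decreases $B$ on $(0,\sqrt\Gamma)$, and $|\gamma'|/\gamma=\tanh(x/2)$. Therefore
\begin{align}
B\bigl(\sqrt{\gamma(x)}\bigr)\frac{|\gamma'(x)|}{\gamma(x)}\ge\tanh^2\frac x4\,\prod_i\tanh^2\frac{x-x_i}4\,\tanh^2\frac{x+x_i}4.
\end{align}
The right side is even and has at most $2n+1$ factors. In both cases, \eqref{eq:elln} and Lemma~\ref{lem:mean} give
\begin{align}\label{eq:J2}
J\ge(2-o(1))(1-\delta)\,\kappa\,|Y_I|\,\ee^{-\ell}.
\end{align}

\emph{Step 4: two indistinguishable pairs.}
We shall choose functions $F_\xi^\pm$ as in Lemma~\ref{lem:sigma}, divisible by $B$, with $\mu_\xi+\sigma_{F_\xi^\pm}\ge0$. Replacing $\mu_\xi$ by these measures in \eqref{eq:nu0} defines positive measures $\nu_\pm$. By Section~\ref{sub:tools} and induction on the queries, the procedure behaves on both resulting pairs exactly as it does on $(P_{\nu_0},Q_{\nu_0})$. In particular, its output is the same. By \eqref{eq:guarantee} and \eqref{eq:real},
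\begin{align}\label{eq:twopoint}
\varepsilon\ge\frac{\int f\,\dd(\nu_+-\nu_-)}{\int w\,\dd(\nu_++\nu_-)+2}.
\end{align}
The numerator is computed from
\begin{align}\label{eq:fsigma}
\int f\,\dd\sigma_F=c\int_0^\Gamma\gamma^\alpha F(\sqrt\gamma)\,\frac{\dd\gamma}{\sqrt\gamma},
\end{align}
which follows from \eqref{eq:fw}, \eqref{eq:sigma} and Fubini's theorem.

Suppose first that $J\ge\ell^2\ee^{-\ell}$. Take $F_\xi^\pm:=\pm Ba_\xi^2$. Positivity holds because $|B|=1$ on the imaginary axis. The numerator in \eqref{eq:twopoint} is $J/2$, and the denominator is $O(\ell)$. Hence $\varepsilon\ge\kappa\ee^{-\ell}$ for large $n$.

Suppose next that $J<\ell^2\ee^{-\ell}$. By \eqref{eq:J1},
\begin{align}
\int_{\gamma(Y_I)}B(\sqrt\gamma)\,\frac{\dd\gamma}\gamma\le C\ell^2\ee^{-A}\to0.
\end{align}
Every $\xi\in\Xi$ is within a factor $R$ of $\gamma(Y_I)$. Montel's theorem and the identity theorem then show that
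\begin{align}\label{eq:small}
B(\sqrt\xi\,z)\to0\quad\text{locally uniformly in }\re z>0,
\end{align}
uniformly over $\xi\in\Xi$ and over the procedures in this case.

The rational function $U_\xi(z):=a_\xi(z)/a_\xi(-z)$ is unimodular on the imaginary axis, where $a_\xi^2=|a_\xi|^2U_\xi$. Let $V_\xi$ be the sum of the principal parts of $BU_\xi$ in the right half-plane. After rescaling by $\sqrt\xi$, the poles lie in a fixed finite set. Cauchy's formula and \eqref{eq:small} therefore give $V_\xi=o(1)$ uniformly on the imaginary axis. Define
\begin{align}
S_\xi:=(1-\delta)(BU_\xi-V_\xi),\qquad
F_\xi^\pm:=\pm\frac{2(1-\delta)\,Ba_\xi^2}{1\mp S_\xi}.
\end{align}
The function $S_\xi$ is analytic in the right half-plane and real on $(0,\infty)$. By the maximum principle, $|S_\xi|\le1-\delta/2$ for large $n$, so Lemma~\ref{lem:sigma} applies to $F_\xi^\pm$. On the imaginary axis,
\begin{align}
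|a_\xi|^2+\re F_\xi^\pm
=|a_\xi|^2\Bigl(\re\frac{1\pm(1-\delta)BU_\xi}{1\mp(1-\delta)BU_\xi}+o(1)\Bigr)
\ge|a_\xi|^2\Bigl(\frac\delta2-o(1)\Bigr),
\end{align}
which gives the required positivity. On $(0,\infty)$,
\begin{align}
F_\xi^+-F_\xi^-=\frac{4(1-\delta)Ba_\xi^2}{1-S_\xi^2}\ge4(1-\delta)Ba_\xi^2.
\end{align}
By \eqref{eq:fsigma}, the numerator in \eqref{eq:twopoint} is at least $(1-\delta)J$.

It remains to bound the denominator. If $\beta=2$, then $\sigma_{F_\xi^\pm}$ annihilates $w$. Otherwise \eqref{eq:rep}, \eqref{eq:sigma}, \eqref{eq:small} and dominated convergence give
\begin{align}
\Bigl|\int w\,\dd\sigma_{F_\xi^\pm}\Bigr|\le C\int\gamma^\beta B(\sqrt\gamma)\,\eta_\xi(\dd\gamma)=o(\xi^\beta)=o(W(\xi)),
\end{align}
uniformly in $\xi\in\Xi$. The denominator is thus $(2+o(1))|Y_I|$, and \eqref{eq:J2} yields
\begin{align}
\varepsilon\ge\bigl((1-\delta)^2-o(1)\bigr)\,\kappa\,\ee^{-\ell_n}.
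\end{align}
Since $\delta$ is arbitrary, the proofs of Theorems~\ref{thm:main} and~\ref{thm:alpha} are complete.

\subsection{Proof of Theorem~\ref{thm:sets}}
\label{sub:sets}

Let $\Gamma:=\lambda/(1-\lambda)\in(0,\infty]$. For $z=\sqrt{s/(1-s)}$ we have $z/(1+z^2)=\sqrt{s(1-s)}$. Thus Item~a) says that the points $z$ corresponding to $\mathcal S\cap(0,1)$ violate the Blaschke condition in the right half-plane.

Assume a). The functions $k_\lambda/w$, $K_t(\gamma)/w(t)$ and
\begin{align*}
\varphi(t):=\frac{(t-1)^2}{(1+t)\,w(t)}
\end{align*}
extend continuously to $t\in[0,\infty]$. Let $\sigma$ be a finite signed measure on $[0,\infty]$ that annihilates $\phi_s/w$ for all $s\in\mathcal S\cap(0,1)$. Consider
\begin{align}
z\mapsto\int\frac{z(1+t)}{t+z^2}\,\varphi(t)\,\sigma(\dd t),\qquad\re z>0.
\end{align}
This is a difference of two analytic functions with nonnegative real part, so it belongs to the Nevanlinna class. Its zeros violate the Blaschke condition, and hence it vanishes identically \cite[Ch.~II]{Gar}. So $\sigma$ annihilates $K_t(\gamma)/w(t)$ for every $\gamma>0$. By \eqref{eq:rep} and Fubini's theorem, it annihilates $k_\lambda/w$. The Hahn--Banach theorem now places $k_\lambda/w$ in the uniform closure of the span of the functions $\phi_s/w$, $s\in\mathcal S\cap(0,1)$. This proves b).

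For $\lambda<1$, the divergence $D_w$ is always finite, so b) gives c). Since a) does not involve $\lambda$, Item~c) for $\lambda=1$ follows by letting $\lambda\uparrow1$ in \eqref{eq:NS}.

Assume now that a) fails. The product \eqref{eq:B} over $\mathcal S\cap(0,1)$ then converges to a nonzero function. Its zeros can accumulate only at $0$ and $\infty$, so it is continuous and unimodular on the rest of the imaginary axis. Take $p=1$ in \eqref{eq:a}, and put $\nu_\pm:=\mu\pm\sigma_{Ba^2}\ge0$. By Lemma~\ref{lem:sigma}, the pairs \eqref{eq:pair} built from $\nu_+$ and $\nu_-$ have finite chi-squared divergences and equal values of $D_{\phi_s}$ for all $s\in\mathcal S$. Their values of $D(P\|R_\lambda)$ differ by
\begin{align}
2\tau\int_0^\Gamma\sqrt\gamma\;B(\sqrt\gamma)\,a(\sqrt\gamma)^2\,\dd\gamma>0.
\end{align}
Hence both b) and c) fail.

\end{document}
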